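# Calibration of gradient boosting without a margin and its exact distribution-free rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting is known to attain a small smooth calibration error (CE) at a polynomial rate when the classes are separated by a margin. We determine what happens when this assumption is dropped. We study two unmodified algorithms: gradient boosting trees of depth at least the input dimension $d\ge2$, and kernel boosting with a Sobolev kernel of order above $3/2$. For both, a stopping rule computed from the training set gives asymptotically optimal loss and smooth CE $O(1/\log\log n)$ on every distribution. This rate is exact: there are distributions on which every iterate after a constant burn-in has smooth CE $\Omega(1/\log\log n)$. The number of samples and iterations needed to be both accurate and $\epsilon$-calibrated is therefore $\exp\exp(\Theta(1/\epsilon))$. The upper bound rests on an inequality that bounds the smooth CE linearly by the decrease of the training loss. With shallower trees, boosting can stay miscalibrated forever. With Sobolev order below $3/2$, the rate is exponentially faster.

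## 1 Introduction

A probabilistic predictor is calibrated if the label equals one with frequency $p$ among the inputs that receive the prediction $p$. Calibration can be enforced by post-processing, but many models are trained simply by decreasing a proper loss. This raises a basic question: *does ordinary training produce a predictor that is both accurate and calibrated, and at what cost?*

Futami and Nitanda [1] studied this question for gradient boosting trees (GBTs), kernel boosting and two-layer neural networks. They bounded the smooth calibration error (CE) [2, 3] by the $L_1$ norm of the functional gradient. Under a margin $\gamma$, they obtained smooth CE $\epsilon$ from $\tilde O(\gamma^{-2}\epsilon^{-4})$ samples. However, that norm is the mean absolute residual, and its population value cannot be small when the labels are noisy. They left the removal of the margin assumption open. There is reason to hope for a general guarantee, since a predictor can be calibrated while far from the Bayes predictor.

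We resolve this problem for GBTs and kernel boosting in two steps. First, we bound the training smooth CE of an iterate by twice the decrease of the loss over a window around it, plus a small remainder (Section 3). This holds for every training set. Since the total decrease is at most $\log2$, some iterate must be calibrated.

Second, we show that the resulting rate, $1/\log\log n$, is exact (Section 4). The lower bound holds for all iterates after a burn-in and all constant stepsizes at once, so no stopping rule avoids it. Moreover, if training runs for a time polynomial in $n$, the worst-case smooth CE does not tend to zero at all.

In summary, calibration is easier for boosting than approaching the Bayes risk, for which no distribution-free rate exists [4]. Yet it is doubly exponentially more expensive than it is under a margin, or for algorithms whose weak learners can read the current prediction.

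## 2 Preliminaries

### 2.1 Problem setting and the smooth CE

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$, and let $S\sim\mathcal D^n$ be the training set. We write $\hat{\mathbb E}$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical mean, inner product and norm. A logit function $g$ predicts $f=\sigma(g)$, where $\sigma(z)=1/(1+e^{-z})$. Its cross-entropy loss is $L(g)=\mathbb E[\log(1+e^{g(X)})-Yg(X)]$, with empirical version $L_n(g)$.

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. The smooth CE is
$$\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathrm{Lip}}\mathbb E\big[(Y-f(X))\,h(f(X))\big].$$
The training smooth CE, $\mathrm{smCE}(f,S)$, is defined with $\hat{\mathbb E}$ in place of $\mathbb E$.

### 2.2 Boosting algorithms

Both algorithms use a constant stepsize $0<w\le4$ and the update
$$g_0=0,\qquad g_{t+1}=g_t+w\psi_t .$$
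We write $f_t=\sigma(g_t)$ and call $wt$ the *training time*. The residual $r_t(x,y)=y-f_t(x)$ is the negative functional gradient.

**GBTs** [5]. The direction $\psi_t$ minimizes $\|r_t-\psi\|_n$ over regression trees of depth at most $m$ with splits $x_i\le\theta$. Ties are broken arbitrarily, and empty leaves get the value $0$. For a finite sum of such trees, define
$$\|u\|_{\mathcal B}=\inf\sum_j\|\varphi_j\|_\infty,\qquad \|u\|_*=\inf\sum_j\|\varphi_j\|_n,$$
where the infima run over representations $u=\sum_j\varphi_j$ by trees.

**Kernel boosting.** Let $\mathsf k$ be a kernel with $\mathsf k(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. The direction is $\psi_t=\hat{\mathbb E}[r_t(X,Y)\,\mathsf k(X,\cdot)]$. Here $\|\cdot\|_{\mathcal B}$ and $\|\cdot\|_*$ both denote $\|\cdot\|_{\mathcal H}$.

In both cases $\|u\|_n\le\|u\|_*\le\|u\|_{\mathcal B}$, $\|u\|_\infty\le\|u\|_{\mathcal B}$ and $\|g_t\|_{\mathcal B}\le wt$. The letters $C,c,C_i,c_i$ denote positive constants that depend only on $d$ and on $m$ or $\mathsf k$.

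## 3 Bounding the smooth CE by the learning curve

The results of this section hold for every training set, depth and kernel. We first record what boosting has achieved by a given time.

**Lemma 1.** *Let $t\ge1$, $\tau=wt$, $A>0$ and $\|u\|_*\le A$. Then*

- *(a) $L_n(g_t)\le L_n(u)+(A^2/\tau)^{1/9}$;*
- *(b) $L_n(g_t)\le L_n(g_t+u)+(A^2/\tau)^{1/9}$;*
- *(c) if also $\|u\|_n\le2$, then $|\langle r_t,u\rangle_n|\le2(A^2/\tau)^{1/16}$.*

The proof is in Appendix A. Part (c) holds at every iterate, which is essential for the lower bound.

**Definition 1.** Let $0<\epsilon\le1$, $1\le t\le t'$ and $A=\epsilon^8\sqrt{wt'}$. We call $t'$ *$\epsilon$-later* than $t$ if $\|g_t\|_{\mathcal B}\le A$ and, for every $h\in\mathrm{Lip}$, some $u$ with $\|u\|_{\mathcal B}\le A$ satisfies $\|u-h(f_t)\|_\infty\le\epsilon$.

In words, by iteration $t'$ the algorithm has had time to fit every post-processing of $f_t$. The property is preserved when $t'$ or $\epsilon$ increases.

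**Theorem 1.** *If $t_{i+1}$ is $\epsilon$-later than $t_i$ for $i=1,2,3$, then*
$$\mathrm{smCE}(f_{t_2},S)\le2\big(L_n(g_{t_1})-L_n(g_{t_4})\big)+11\epsilon .$$

*Proof.* Abbreviate the index $t_i$ to $i$, and fix $h\in\mathrm{Lip}$. Definition 1 and Lemma 1(c) give $|\langle r_j,h(f_i)\rangle_n|\le3\epsilon$ for $i<j$. Since $r_2=r_3+f_3-f_2$,
$$\langle r_2,h(f_2)\rangle_n=\langle f_3-f_2,\,h(f_2)-h(f_1)\rangle_n+\langle r_3,\,h(f_2)-h(f_1)\rangle_n+\langle r_2,h(f_1)\rangle_n .$$
Therefore
$$\mathrm{smCE}(f_2,S)\le\|f_3-f_2\|_n\,\|f_2-f_1\|_n+9\epsilon. \tag{1}$$

For logits $g,g'$ with predictions $f,f'$, direct calculation gives
$$L_n(g)+L_n(g')-2L_n\big(\tfrac{g+g'}2\big)=-\hat{\mathbb E}\log\Big[\big(\sqrt{ff'}+\sqrt{(1-f)(1-f')}\big)^2\Big]\ge\|f-f'\|_n^2,$$
because the square is at most $1-(f-f')^2$. For $i=1,2$, Lemma 1(a) at iteration $t_4$ gives $L_n(\frac{g_i+g_{i+1}}2)\ge L_n(g_4)-\epsilon$. The loss is nonincreasing along the iterates by (4) below. Hence
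$$\|f_{i+1}-f_i\|_n^2\le2\big(L_n(g_1)-L_n(g_4)\big)+2\epsilon .$$
Substituting this into (1) proves the claim. ∎

The post-processing gap [6] bounds the smooth CE by the *square root* of an attainable loss decrease. Theorem 1 is linear in the decrease, because (1) is a product of two small increments. This is what makes the rate below sharp.

## 4 The distribution-free rate

Let $W^s$ be the $L_2$-Sobolev space of order $s$. Its version $W^s(\mathcal X)$ consists of restrictions from $\mathbb R^d$, with the quotient norm. Our only assumption concerns the algorithm.

**Assumption 1.** For GBTs, $m\ge d\ge2$. For kernel boosting, $\mathcal H=W^s(\mathcal X)$ with equivalent norms, where $s>\max\{d/2,3/2\}$.

We consider training times between a burn-in $M_0$ and a budget $M_1\le\infty$. The burn-in excludes iterates that may be calibrated before they have learned anything. Throughout,
$$M=\min\{n,M_1\},\qquad 4\le M_0\le M^{1/8},\qquad \kappa=\log\frac{\log M}{\log M_0}.$$
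Let $\hat t$ minimize $\mathrm{smCE}(f_t,S)$ among the iterates with $M_0\le wt\le M^{1/4}$. Each of these values is computed by a linear program [3].

**Theorem 2 (upper bound).** *Under Assumption 1, for every $\mathcal D$, with probability at least $1-1/n$,*
$$\mathrm{smCE}(f_{\hat t},\mathcal D)\le\frac C\kappa,$$
*and $L(g_{\hat t})\le L(u)+(\|u\|_{\mathcal B}^2/M_0)^{1/9}+Cn^{-1/5}$ for all $u$ with $\|u\|_{\mathcal B}\le n^{1/4}$.*

*Proof outline.* Post-processing raises the norm of an iterate at most polynomially. Theorem 1 therefore applies along training times $M_0,M_0^a,M_0^{a^2},\dots$ for a constant $a$. The number of such times is of order $\kappa$, and the loss decreases telescope. See Appendix B.

For example, take $M_0=\log n$ and $M_1=n$. The smooth CE is then $O(1/\log\log n)$ uniformly in $\mathcal D$. The loss also converges to the Bayes loss, since functions of finite norm are dense in $L_1$.

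**Theorem 3 (lower bound).** *Under Assumption 1, there is $C_0$ such that the following holds whenever $M_0\ge C_0$. There is a finitely supported $\mathcal D$ for which, with probability at least $1-1/n$,*
$$\mathrm{smCE}(f_t,\mathcal D)\ge\frac c\kappa\qquad\text{for all } w\in(0,4] \text{ and all } t \text{ with } M_0\le wt\le M_1. \tag{2}$$
*Moreover, every iterate with $wt<M_0$ satisfies*
$$L(g_t)\ge\inf_{\|u\|_{\mathcal B}\le M_0+C_0}L(u)+\tfrac38\sigma(-M_0-1).$$

*Proof outline.* We mix order $\kappa$ components. In each one, boosting first learns an additive pattern and extrapolates it to a rare subgroup, where the prediction becomes too large. Repairing this requires an interaction term, which takes polynomially longer to learn. The waiting periods of the components cover all times until boosting starts to memorize noise. See Appendix C.

The two theorems determine the cost of simultaneous accuracy and calibration.

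**Corollary 1.** *Under Assumption 1, fix $B\ge2C_0$. Call an iterate $\epsilon$-good if $\mathrm{smCE}(f_t,\mathcal D)\le\epsilon$ and $L(g_t)\le\inf_{\|u\|_{\mathcal B}\le B}L(u)+\epsilon$. For all sufficiently small $\epsilon$, the following statements hold, each with probability at least $1-1/n$.*

- *(a) If $\min\{n,wT\}\ge\exp\exp(C/\epsilon)$, then for every $\mathcal D$ the rule $\hat t\le T$, with burn-in $M_0=B^2(2/\epsilon)^9$, selects an $\epsilon$-good iterate.*
- *(b) If $C_0^8\le\min\{n,wT\}\le\exp\exp(c/\epsilon)$, then for some $\mathcal D$ no iterate $t\le T$ is $\epsilon$-good.*

Theorem 3 also applies with $M_0=n^\alpha$ and $M_1=\infty$, for any fixed $0<\alpha\le1/8$ and large $n$. Every iterate with $wt\ge n^\alpha$ then has smooth CE at least the constant $c/\log(1/\alpha)$.

The case studies below examine the scope of Assumption 1. Their proofs are in Appendix D.

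### 4.1 Case study I: Gradient boosting trees

In their experiments, Futami and Nitanda [1] saw similar behavior for $m\ge d$ and $m<d$, and suggested that the depth condition might be relaxed. Without an assumption on the data, it is necessary.

**Proposition 1.** *Let $1\le m<d$. There is one distribution $\mathcal D$ such that, for every $n\ge C$, with probability at least $1-1/n$, all iterates with $wt\ge C$ satisfy $\mathrm{smCE}(f_t,\mathcal D)\ge c$.*

### 4.2 Case study II: Kernel boosting

For $d\ge3$, Assumption 1 covers every Matérn kernel, including the Laplace kernel, for which $s=(d+1)/2$. The next result shows that the threshold $3/2$ marks a change of rate. It also treats general universal kernels and explicit regularization.

**Proposition 2.**

- *(a) If $\mathcal H=W^s(\mathcal X)$ with $d/2<s<3/2$, then for every $\mathcal D$, with probability at least $1-1/n$, $\mathrm{smCE}(f_{\hat t},\mathcal D)\le C\log\log M/\log M$.*
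- *(b) Let $\mathsf k$ be continuous, with $\mathcal H$ dense in $C(\mathcal X)$. For all $\epsilon$ and $M_0$ there is $M_\epsilon$ such that, if $M\ge M_\epsilon$, then for every $\mathcal D$, $\mathrm{smCE}(f_{\hat t},\mathcal D)\le\epsilon$ with probability at least $1-1/n$.*
- *(c) Under Assumption 1, (2) also holds for the minimizers of $L_n(g)+\lambda\|g\|_{\mathcal H}^2$, with $1/\lambda$ in place of $wt$. An unpenalized intercept may be included.*

### 4.3 Case study III: Two-layer neural networks in the kernel limit

In the infinite-width limit of [7], gradient descent on a network with zero initial output is kernel boosting with the neural tangent kernel. For two-layer ReLU networks with biases on the sphere $\mathbb S^d$, this kernel has the same RKHS as the Laplace kernel [8], namely $W^{(d+1)/2}(\mathbb S^d)$. Map $x\in\mathcal X$ to $(x,1)/\|(x,1)\|$ and normalize the kernel. Assumption 1 then holds for $d\ge3$, so Theorems 2 and 3 apply to this limit.

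## 5 Related work

The closest work is [1], whose question and algorithms we take up. Its boosting guarantees concern averaged iterates under a margin. Ours concern the iterates themselves on arbitrary data. Consistency theorems for boosting [9] imply calibration in the limit for each fixed distribution, but they give no rate that is uniform over distributions.

Błasiok et al. [6] related the smooth CE to the post-processing gap. Błasiok et al. [10] showed that population loss minimizers over neural networks are multicalibrated for all but a few network sizes. We borrow their pigeonhole argument over scales, which also underlies strong regularity lemmas [11]. Combined with the post-processing gap, it would give only $O(\kappa^{-1/2})$ here. The product in (1), which removes the square root, resembles the remainder of a doubly robust estimator. Lemma 1(a) adapts the potential arguments of [12, 13], and Lemma 1(b) runs such an argument backward in time.

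Fujisawa and Futami [14] gave polynomial bounds for $L_2$-regularized risk minimization over classes closed under Lipschitz post-processing. They also state a distribution-free polynomial bound for every universal kernel. Proposition 2(c) rules out such a bound for the logistic loss.

Multicalibration boosting [15, 16] and its feature-augmented variants [17, 18] let the weak learner depend on the current prediction. This gives calibration with polynomially many samples and rounds [15, 16, 18]. Corollary 1 shows that the absence of this dependence costs standard boosting two exponentials.

## 6 Conclusion and limitation

Standard boosting needs no margin to become calibrated, and its exact distribution-free rate is $1/\log\log n$ under Assumption 1. Several limitations remain. The rate is a worst case: the distribution in Theorem 3 depends on $n$, and particular datasets may behave much better. Our constants depend on the dimension, and we assume exact least-squares trees. For the Gaussian kernel, Proposition 2(b) gives a uniform guarantee but does not identify the rate. We do not treat networks of finite width or multiclass labels.

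## Appendix A. Proof of Lemma 1

Put $e_j=\|\psi_j\|_n$ for GBTs and $e_j=\|\psi_j\|_{\mathcal H}$ for kernels. In both cases,
$$\langle r_j,\psi_j\rangle_n=e_j^2,\qquad \|\psi_j\|_n\le\|\psi_j\|_*\le e_j,\qquad |\langle r_j,u\rangle_n|\le e_j\|u\|_* . \tag{3}$$
For kernels this is the reproducing property. For trees it follows by comparing the least-squares fit $\psi_j$ with all scalar multiples of a given tree.

The loss is $1/4$-smooth in the logit and $w\le4$, so
$$L_n(g_{j+1})\le L_n(g_j)-\tfrac w2e_j^2 . \tag{4}$$
Also $\|r_{j+1}-r_j\|_n\le we_j/4\le e_j$. Thus (3) gives $e_{j+1}^2=\langle r_{j+1},\psi_{j+1}\rangle_n\le2e_je_{j+1}$, that is, $e_{j+1}\le2e_j$.

**Parts (a) and (b).** For $0\le j\le t$, define
$$\text{(a)}\quad v=u,\quad b_j=A+w\sum_{i<j}e_i;\qquad\qquad\text{(b)}\quad v=g_t+u,\quad b_j=A+w\sum_{j\le i<t}e_i .$$
In both cases $\|v-g_j\|_*\le b_j\le b$, where $b=A+w\sum_{i<t}e_i$.

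Let $\Delta_j=L_n(g_j)-L_n(v)$. We may assume $\Delta:=\Delta_t>0$, so that $\Delta\le\Delta_j\le\Delta_0\le1$. Convexity and (3) give
$$\Delta_j\le\langle r_j,v-g_j\rangle_n\le e_jb_j . \tag{5}$$

In case (a), (4) and (5) give, for $j<t$,
$$\Delta_{j+1}\le\Delta_j\Big(1-\frac{we_j}{2b_j}\Big)\le\Delta_j\Big(\frac{b_j}{b_{j+1}}\Big)^{1/2}.$$
In case (b), (5) gives $\Delta_{j+1}\le2e_jb_{j+1}$, and so
$$\Delta_j\ge\Delta_{j+1}\Big(1+\frac{we_j}{4b_{j+1}}\Big)\ge\Delta_{j+1}\Big(\frac{b_j}{b_{j+1}}\Big)^{1/4}.$$
Multiplying over $j<t$ yields $b\le A\Delta^{-4}$ in both cases. By (5), $e_j\ge\Delta/b$, and hence $b\ge\tau\Delta/b$. It follows that $\tau\Delta\le A^2\Delta^{-8}$, as required.

**Part (c).** Let $\lambda=\langle r_t,u\rangle_n$, which we may assume nonzero. Smoothness and $\|u\|_n\le2$ give $L_n(g_t+\lambda u)\le L_n(g_t)-\lambda^2/2$. Part (b), applied to $\lambda u$, gives $\lambda^2/2\le(\lambda^2A^2/\tau)^{1/9}$. Hence $\lambda^{16}\le2^9A^2/\tau$. ∎

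For kernels, (4) and the Cauchy–Schwarz inequality also give
$$\|g_t\|_{\mathcal H}\le w\sum_{j<t}e_j\le\sqrt{2wt}. \tag{6}$$

## Appendix B. Proof of Theorem 2

**Lemma 2.** *Under Assumption 1 there is a constant $q\ge1$ with the following property. If $R\ge4$, $\|g\|_{\mathcal B}\le R$ and $h\in\mathrm{Lip}$, then some $u$ satisfies $\|u\|_{\mathcal B}\le R^q$ and $\|u-h(\sigma(g))\|_\infty\le1/R$.*

*Proof.* **Kernels.** Fix $0<\alpha<\min\{1,s-d/2\}$. By the Sobolev embedding, $h(\sigma(g))$ is $\alpha$-Hölder with constant $CR$. It is also bounded by 1. Extend it to $\mathbb R^d$ by projection onto the cube, and mollify at scale $\rho=cR^{-2/\alpha}$. The error is at most $1/R$, and all derivatives of order at most $\lceil s\rceil$ are bounded by $C\rho^{-\lceil s\rceil}$. The norm in $W^s(\mathcal X)$ is therefore polynomial in $R$.

**Trees.** Write $g=\sum_j\varphi_j$ with $\sum_j\|\varphi_j\|_\infty\le2R$, and give each split of $\varphi_j$ the weight $2\|\varphi_j\|_\infty$. Let $F_i(z)$ be the total weight of the splits on coordinate $i$ with threshold less than $z$. Then $F_i$ is nondecreasing, $F_i\le2^{m+2}R$, and
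$$|g(x)-g(x')|\le\sum_{i=1}^d|F_i(x_i)-F_i(x_i')| .$$
The level sets of $\lfloor dRF_i\rfloor$ cut coordinate $i$ into at most $CR^2$ intervals of the form $(\theta,\theta']\cap[0,1]$. On each cell of the product grid, $g$ varies by at most $1/R$.

Let $u$ be constant on each cell and agree with $h(\sigma(g))$ at one point of the cell. A cell indicator is a signed sum of at most $2^d$ indicators of sets $\{x:x_i\le\theta_i\text{ for all }i\}$. Each of these is a tree of depth $d\le m$. Thus $\|u\|_{\mathcal B}\le CR^{2d}$. ∎

We need only a crude form of the uniform convergence studied in [1].

**Lemma 3.** *For any depth or kernel, with probability at least $1-1/n$, every $g$ with $\|g\|_{\mathcal B}\le R:=n^{1/4}$ satisfies*
$$|\mathrm{smCE}(\sigma(g),\mathcal D)-\mathrm{smCE}(\sigma(g),S)|+|L(g)-L_n(g)|\le Cn^{-1/5}.$$

*Proof.* The ball has Rademacher complexity at most $CR/\sqrt n$. This is standard for kernels. For trees it holds because every tree is a combination of at most $2^m$ box indicators, and boxes have VC dimension $2d$.

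For fixed $h\in\mathrm{Lip}$, the map $z\mapsto(y-\sigma(z))h(\sigma(z))$ is bounded by 1 and is $1/2$-Lipschitz. The class $\mathrm{Lip}$ has a uniform $n^{-1/3}$-net of size $\exp(Cn^{1/3})$. Apply symmetrization, contraction and McDiarmid's inequality to each element of the net, and take a union bound. This bounds the first difference by $CR/\sqrt n+Cn^{-1/3}$.

The loss is 1-Lipschitz and bounded by $1+R$, so the second difference is at most $CR\sqrt{\log n/n}$. ∎

**Completion of the proof.** Let $a=2q+16$, and define
$$t_1=\lceil M_0/w\rceil,\qquad \tau_k=wt_k,\qquad t_{k+1}=\lceil\tau_k^a/w\rceil .$$
Lemma 2 with $R=\tau_k$ shows that $t_{k+1}$ is $(1/\tau_k)$-later than $t_k$.

Let $K$ be the last index with $\tau_K\le M^{1/4}$. Since $\tau_1\le M_0^2$ and $\tau_{k+1}\le\tau_k^{a+1}$, we have $K\ge(\kappa-\log8)/\log(a+1)$. If $K\le3$, then $\kappa$ is bounded and the calibration claim is trivial. Otherwise Theorem 1 gives
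$$\sum_{k=1}^{K-3}\mathrm{smCE}(f_{t_{k+1}},S)\le\sum_{k=1}^{K-3}\Big(2L_n(g_{t_k})-2L_n(g_{t_{k+3}})+\frac{11}{\tau_k}\Big)\le6\log2+11 .$$
Thus $\mathrm{smCE}(f_{\hat t},S)\le C/\kappa$. Lemma 3 transfers this bound to $\mathcal D$, because $\|g_{\hat t}\|_{\mathcal B}\le n^{1/4}$ and $\kappa\le\log\log n$. The loss bound follows from Lemmas 1(a) and 3. ∎

## Appendix C. Proof of Theorem 3

Every label in the construction is either identically zero or a fair coin. Hence $\mathbb E[Y\mid X]\le1/2$, and the test function $h(p)=-(p-1/2)_+$ gives
$$\mathrm{smCE}(f,\mathcal D)\ge\mathbb E\big[(f(X)-1/2)_+^2\big]. \tag{7}$$
It therefore suffices to find, at each time, one component on which $f_t$ overshoots $1/2$. The other components cannot cancel its contribution.

For $k\ge0$, let $\ell_k=2^{-k-2}$ and $Q_k=[\ell_k,2\ell_k]^d$. The *core* of $Q_k$ is the concentric cube of half its side length. Component $k$ is supported in this core. In every coordinate, the projections of different cores are disjoint.

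The constant $C_0$ is chosen last. Since $n\ge C_0^8$, we may take $n$ to be large.

### C.1 Late iterates

Component 0 consists of $n$ points, each of mass $1/(4n)$ and with a fair label. We choose them $cn^{-1/d}$-separated and with distinct first coordinates.

Let $Z$ be the set of these points that occur exactly once in $S$, and do so with label 1. Then
$$\mathbb E|Z|=\frac n8\Big(1-\frac1{4n}\Big)^{n-1}\ge\frac{3n}{32}.$$
By McDiarmid's inequality, $|Z|\ge n/16$ with probability at least $1-e^{-cn}$.

Put $\nu=1$ for trees and $\nu=2s/d$ for kernels. There is a function $u_Z$ that equals 1 on $Z$, vanishes on the rest of the support, and satisfies $\|u_Z\|_*^2\le Cn^\nu$.

- For trees, sum the indicators of thin slabs $\{\theta<x_1\le\theta'\}$ around the points of $Z$. Each is a tree of depth 2 with empirical norm $n^{-1/2}$.
- For kernels, sum disjoint smooth bumps of radius $cn^{-1/d}$. The $W^j$ norm is at most $Cn^{j/d}$ for integers $j\ge0$, and interpolation gives the same bound for $j=s$.

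By Lemma 1(c), there is a constant $\Lambda\ge1$ such that $wt\ge\Lambda n^\nu$ implies
$$\frac1n\sum_{x\in Z}(1-f_t(x))=\langle r_t,u_Z\rangle_n\le\frac1{64}.$$
The mean of $f_t$ over $Z$ is then at least $3/4$, and $Z$ has mass at least $1/64$. Jensen's inequality and (7) give
$$\mathrm{smCE}(f_t,\mathcal D)\ge2^{-10}\qquad\text{whenever }wt\ge\Lambda n^\nu . \tag{8}$$

### C.2 The remaining components

Let $0<\gamma\le1/8$ be a constant, specified in C.4 and C.5. Put $\bar H=\min\{M_1,\Lambda n^\nu\}$, and let $K$ be the smallest positive integer with $\bar H^{(1-\gamma)^K}\le M_0$. For $1\le k\le K$, define
$$H_k=\bar H^{(1-\gamma)^{K-k}},\qquad \pi_k=\tfrac18\big(2^{-k}+K^{-1}+\mathbf 1_{\{k=K\}}\big).$$
The intervals $[H_k^{1-\gamma},H_k]$ cover $[M_0,\bar H]$. Since $M\le\bar H\le\Lambda M^\nu$, we have $K\le C\kappa\le C\log\log n$.

We also have $\log H_k\ge(1-\gamma)^{1-k}\log M_0$. So for any fixed $C'$, a sufficiently large $C_0$ ensures
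$$C'2^{C'k}\le H_k^{1/C'}\qquad(1\le k\le K). \tag{9}$$

Component $k$ has mass $\pi_k$. The remaining mass, which is at least $3/8$, is placed at $x_0=(1,\dots,1)$ with label 0.

A *block* is a tuple of points $(p_0,p_1,p_2,p_3)$, distinct except that $p_1=p_2$ is allowed. On a block, write
$$\square g=g(p_0)-g(p_1)-g(p_2)+g(p_3).$$

**Lemma 4.** *Let $c_0=10^{-7}$. There is a constant $C_1\ge1$ such that, for all large $C_0$ and each $1\le k\le K$, the core of $Q_k$ contains $N=N_k\ge1$ disjoint blocks with the following properties.*

- *(B1) $N\le c_0\pi_kn$.*
- *(B2) There are functions $u$ and $v$ that take the values $(1,0,0,-1)$ and $(0,1,1,2)$ on every block and vanish on the rest of the support. For every sample, $\|u\|_*^2,\|v\|_*^2\le H_k^{1-2\gamma}$.*
- *(B3) If $wt\le H_k$, then the average of $|\square g_t|$ over the blocks is at most $C_1$.*

We prove the lemma in C.4 and C.5. Set $\zeta=e^{-2C_1}/64800$. Component $k$ chooses a block uniformly. It then chooses $p_3$ with probability $\zeta$, and each of $p_0,p_1,p_2$ with probability $(1-\zeta)/3$. The label is 0 at $p_0$ and fair elsewhere.

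### C.3 Each component is miscalibrated throughout its interval

Fix $k$, and write $\pi=\pi_k$ and $H=H_k$. Let $P_0$, $P_{12}$ and $P_3$ be the sets of points of the corresponding types, and let $P$ be their union. Consider the event that
$$\hat{\mathbb E}\,\mathbf 1_{P_3}\le2\zeta\pi\qquad\text{and}\qquad\sup_{|F|\le1}\big|(\hat{\mathbb E}-\mathbb E)[F(X,Y)\mathbf 1_P]\big|\le\frac{\pi}{400}. \tag{10}$$
The supremum is an $\ell_1$ distance over at most $8N$ labeled points. Its mean is at most $\sqrt{8N\pi/n}\le\pi/800$, by (B1). By the inequalities of Hoeffding and McDiarmid, (10) fails with probability at most $2\exp(-cn/K^2)$. Hence, with probability at least $1-1/n$, (10) holds for all $k$ and $|Z|\ge n/16$. This event does not depend on $w$ or $t$, and we work on it.

Let $H^{1-\gamma}\le wt\le H$, and drop the index $t$. Lemma 1(c), (B2) and (9) give
$$|\langle r,u\rangle_n|,\ |\langle r,v\rangle_n|\le2H^{-\gamma/16}\le\zeta\pi . \tag{11}$$
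Suppose, for a contradiction, that
$$\mathbb E[(f-1/2)_+\mathbf 1_P]\le\zeta\pi/40 . \tag{12}$$
Every point of $P_0\cup P_{12}$ has mass at least $\pi/(4N)$. We count three kinds of exceptional blocks.

1. Since $r=-f$ on $P_0$, (10) and the bound for $u$ in (11) give $\hat{\mathbb E}[f\mathbf 1_{P_0}]\le3\zeta\pi$. The set $P_0\cap\{f>1200\zeta\}$ thus has empirical mass at most $\pi/400$ and population mass at most $\pi/200$. It meets at most $N/50$ blocks.

2. The bound for $v$ gives $\hat{\mathbb E}[r\mathbf 1_{P_{12}}]\le5\zeta\pi$. By (10) and (12),
$$\mathbb E[(1/2-f)_+\mathbf 1_{P_{12}}]\le5\zeta\pi+\frac\pi{400}+\frac{\zeta\pi}{40}\le\frac\pi{200}.$$
So $P_{12}\cap\{f<1/4\}$ has mass at most $\pi/50$ and meets at most $4N/50$ blocks.

3. By (12), $P_3\cap\{f>3/4\}$ has mass at most $\zeta\pi/10$. It meets at most $N/10$ blocks.

At least $4N/5$ blocks are not exceptional. On each of them,
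$$\square g\le\log(2400\zeta)+3\log3=-2C_1 .$$
This contradicts (B3), so (12) is false. By (7) and the Cauchy–Schwarz inequality,
$$\mathrm{smCE}(f_t,\mathcal D)\ge\frac{\zeta^2\pi_k}{1600}\ge\frac{\zeta^2}{12800K}\ge\frac c\kappa .$$
Together with (8), this proves (2).

For the last claim of the theorem, choose $\chi_0$ equal to 1 at $x_0$ and to 0 on $[0,1/2]^d$, with $\|\chi_0\|_{\mathcal B}\le C_0$. If $wt<M_0$, then $g_t(x_0)\ge-M_0$. Hence $L(g_t)-L(g_t-\chi_0)\ge\frac38\sigma(-M_0-1)$.

### C.4 Proof of Lemma 4 for trees

Write $H=H_k$. Take $\gamma=1/8$, $c_1=c_0/(8\Lambda)$, $R=\lfloor\sqrt{c_1H}\rfloor$ and $N=R^2$. Choose $z_0<\dots<z_{2R-1}$ in the projection of the core, and fix the coordinates $3,\dots,d$ at its center. For $0\le i,j<R$, form the block
$$p_0=(z_{2i},z_{2j}),\quad p_1=(z_{2i+1},z_{2j}),\quad p_2=(z_{2i},z_{2j+1}),\quad p_3=(z_{2i+1},z_{2j+1}).$$

**(B1).** If $k=K$, then $N\le c_1\Lambda n=c_0n/8\le c_0\pi_Kn$. If $k<K$, then $N\le(\Lambda n)^{1-\gamma}\le c_0n/(8K)$ for large $n$.

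**(B2).** Let $v$ be the sum of the indicators of thin slabs around $x_1=z_{2i+1}$ and around $x_2=z_{2j+1}$. Let $u=\mathbf 1_{\{\ell_k<x_1\le2\ell_k\}}-v$. These functions have the required values. The $R$ slabs in each direction are disjoint, so their empirical norms sum to at most $\sqrt R$. Both squared norms are therefore at most $9R\le9\sqrt H\le H^{3/4}$.

**(B3).** On the grid, a nonzero leaf indicator is a product $\mathbf 1_I(x_1)\mathbf 1_J(x_2)$ of interval indicators. Applying $\square$ gives
$$\big(\mathbf 1_I(z_{2i+1})-\mathbf 1_I(z_{2i})\big)\big(\mathbf 1_J(z_{2j+1})-\mathbf 1_J(z_{2j})\big),$$
which is nonzero on at most four blocks. Each fitted tree has at most $2^m$ leaves, with values in $[-1,1]$. The sum of $|\square g_t|$ over the blocks is thus at most $2^{m+2}H$. Since $N\ge c_1H/4$, we may take $C_1=2^{m+4}/c_1$. ∎

### C.5 Proof of Lemma 4 for kernels

Since $s>3/2$, we can fix $1<\beta<\min\{2,s-1/2\}$. Since $s>d/2$, we have $\nu(d-1)<2s-1$. Choose $\gamma$ so small that
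$$\beta(1-4\gamma)\ge1+\gamma,\qquad (1+\gamma)\,\nu(d-1)<2s-1 . \tag{13}$$
Write $H=H_k$, and put
$$\delta=H^{-1/2+2\gamma},\qquad \rho=H^{-(1+\gamma)/(2s-1)}.$$
By (9), both are at most $\ell_k/4$.

Let $z=3\ell_k/2$. For each $\xi\in\rho\mathbb Z^{d-1}$ such that $(z,\xi)$ lies in the core, form the block
$$p_0=(z-\delta,\xi),\qquad p_1=p_2=(z,\xi),\qquad p_3=(z+\delta,\xi).$$
Then $(\ell_k/(4\rho))^{d-1}\le N\le\rho^{-(d-1)}$. For $d=1$ there is a single block, and the transverse variables below are absent.

**(B1).** By (13) and $H\le\Lambda n^\nu$, we have $N\le Cn^{1-c}\le c_0n/(8K)$ for large $n$.

**(B2).** Let $\chi$ be a rescaled smooth cutoff, supported in $Q_k$ and equal to 1 on the core. Put $v(x)=\chi(x)(x_1-z+\delta)/\delta$ and $u=\chi-v$. Their squared norms are at most $C2^{Ck}\delta^{-2}\le H^{1-2\gamma}$, by (9).

**(B3).** We first show that every $G\in W^s(\mathbb R^d)$ satisfies
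$$\rho^{d-1}\sum_{\xi\in\rho\mathbb Z^{d-1}}\big|G(z-\delta,\xi)-2G(z,\xi)+G(z+\delta,\xi)\big|^2\le C\big(\delta^{2\beta}+\rho^{2s-1}\big)\|G\|_{W^s}^2 . \tag{14}$$
The second difference has Fourier multiplier $\mu(\omega_1)=-4\sin^2(\delta\omega_1/2)$, and $|\mu(\omega_1)|\le4\min\{1,|\delta\omega_1|^\beta\}$. Up to a constant factor, its value at $\xi$ is $\int_\Omega e^{i\omega'\cdot\xi}\Phi(\omega')\,d\omega'$, where $\Omega=[-\pi/\rho,\pi/\rho]^{d-1}$ and
$$\Phi(\omega')=\sum_{l\in\mathbb Z^{d-1}}\int_{\mathbb R} e^{i\omega_1z}\mu(\omega_1)\,\hat G(\omega_1,\omega'+2\pi l/\rho)\,d\omega_1 .$$
By Parseval's identity and the Cauchy–Schwarz inequality, the left side of (14) is at most
$$C\|G\|_{W^s}^2\ \sup_{\omega'\in\Omega}\ \sum_l\int_{\mathbb R}\frac{|\mu(\omega_1)|^2\,d\omega_1}{\big(1+\omega_1^2+|\omega'+2\pi l/\rho|^2\big)^s}.$$
The term $l=0$ is at most $C\delta^{2\beta}$, because $2s-2\beta>1$. For $l\ne0$ we have $|\omega'+2\pi l/\rho|\ge|l|_\infty/\rho$, so the term is at most $C(\rho/|l|_\infty)^{2s-1}$. These terms are summable because $2s-1>d-1$. This proves (14).

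Now let $wt\le H$, and apply (14) to an extension of $g_t$. By (6), we can take $\|G\|_{W^s}^2\le CH$. By (13), $\delta^{2\beta}+\rho^{2s-1}\le2H^{-1-\gamma}$. Since $N\rho^{d-1}\ge(\ell_k/4)^{d-1}$, the average of $|\square g_t|^2$ over the blocks is at most $C2^{Ck}H^{-\gamma}$. This is at most 1 by (9), so (B3) holds with $C_1=1$. ∎

## Appendix D. Proofs of the remaining results

### D.1 Proof of Corollary 1

Take $M_1=wT$. For (a), apply Theorem 2 with $M_0=B^2(2/\epsilon)^9$, and note that $\log\log M_0=o(1/\epsilon)$. For (b), apply Theorem 3 with $M_0=C_0$. Iterates with $wt\ge C_0$ fail the calibration requirement. Earlier iterates fail the loss requirement once $\epsilon<\frac38\sigma(-C_0-1)$. ∎

### D.2 Proof of Proposition 1

Let $V=\{0,1\}^{m+1}\times\{0\}^{d-m-1}$ and $\chi(x)=(-1)^{x_1+\dots+x_{m+1}}$. Choose distinct $p,p'\in V$ with $\chi(p)=\chi(p')=1$. Give $p'$ a small constant mass $\zeta$, and spread the remaining mass evenly over the other points. The label is 0 at $p$ and fair elsewhere.

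A leaf indicator depends on at most $m$ coordinates, so
$$\sum_{x\in V}\chi(x)g_t(x)=0\qquad\text{for all }t. \tag{15}$$
Conversely, a function on $V$ that is orthogonal to $\chi$ is a combination of parities of at most $m$ coordinates. Each such parity is a tree of depth at most $m$. This applies to $u_x=\mathbf 1_x-\chi(x)\mathbf 1_{p'}$ for every $x\ne p'$. Lemma 1(c) therefore gives $|\langle r_t,u_x\rangle_n|\le\zeta$ for $wt\ge C$.

For $n\ge C$, with probability at least $1-1/n$, the empirical distribution is within $\zeta$ of $\mathcal D$ in $\ell_1$. On this event,
$$\Pr(X=x)\,\big|\mathbb E[Y\mid x]-f_t(x)\big|\le3\zeta\qquad(x\ne p').$$
These points have mass at least $2^{-m-2}$. For small $\zeta$, it follows that $g_t(p)\le\log(2^{m+5}\zeta)$ and that $|g_t(x)|\le1$ for $x\notin\{p,p'\}$. By (15),
$$g_t(p')\ge-\log(2^{m+5}\zeta)-2^{m+1}\ge\log3 .$$
Inequality (7) now gives $\mathrm{smCE}(f_t,\mathcal D)\ge\zeta/16$. ∎

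### D.3 Proof of Proposition 2

**(a)** We use the following theorem of Bourdaud and Meyer [19]: for $0<s<3/2$, every real $G\in W^s(\mathbb R^d)$ satisfies $\|\,|G|\,\|_{W^s}\le C\|G\|_{W^s}$.

Let $J=\lceil\log M\rceil$. Interpolate $h\circ\sigma$ linearly between the knots $z_j=\sigma^{-1}(j/J)$ for $0<j<J$, and extend it by constants. The error is at most $1/J$. The interpolant has the form $a_0+\sum_ja_j(z-z_j)_+$, with $|a_j|\le1$ and $|z_j|\le\log J$. By the quoted theorem and (6), its composition with $g_t$ has norm at most $CJ^2\sqrt{wt}$ when $wt\ge1$.

Hence $t'$ is $(1/J)$-later than $t$ whenever $t'\ge CJ^{20}t$. The interval $[M_0,M^{1/4}]$ contains a chain of $K\ge c\log M/\log\log M$ such training times. If $K\le3$, then $M$ is bounded and the claim is trivial. Otherwise, telescoping as in Appendix B gives training smooth CE at most $6/(K-3)+11/J$. Lemma 3 completes the proof.

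**(b)** For each $R$, the family $\{h(\sigma(g)):h\in\mathrm{Lip},\ \|g\|_{\mathcal H}\le R\}$ is bounded and equicontinuous, hence totally bounded in $C(\mathcal X)$. By density, one ball of $\mathcal H$ approximates the whole family within $\epsilon/33$. We can therefore choose a chain of any finite length $K$, starting after the burn-in, in which each iteration is $(\epsilon/33)$-later than the previous one. Its training times are bounded independently of $S$ and $w$. Take $K\ge3+18/\epsilon$, telescope Theorem 1, and apply Lemma 3.

**(c)** Let $g$ be the penalized part of the minimizer, and put $\tau=1/\lambda$. Comparison with the zero function gives $\|g\|_{\mathcal H}^2\le\tau$. First-order optimality gives
$$|\langle r,u\rangle_n|=2\lambda|\langle g,u\rangle_{\mathcal H}|\le2\|u\|_{\mathcal H}/\sqrt\tau .$$
Together with the trivial bound $|\langle r,u\rangle_n|\le\|u\|_n$, these inequalities imply (6) and the conclusion of Lemma 1(c). They are the only properties of the algorithm used to prove (2) for kernels. An intercept does not change $\square g$. ∎
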